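# Robust Local Algorithms Do Not Need to Choose Their Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Property testers and relaxed local decoders read $q$ adaptively chosen symbols of an input of length $n$. Dall'Agnol, Gur, and Lachish showed that such algorithms can be replaced by ones that see $n^{1-1/O(q^2\log^2 q)}$ uniformly random symbols, and left the optimal exponent open. We prove that $\widetilde O(n^{1-1/(2q)})$ samples suffice, so that the answer is $n^{1-\Theta(1/q)}$. Our starting point is the masking matrix that describes layer-wise sampling in graph neural networks. As a consequence, every $q$-query relaxed locally decodable code with $k$-bit messages has length $k^{1+\Omega(1/q)}$. This matches known constructions up to the constant in the exponent, and it assumes neither linearity, nonadaptivity, nor perfect completeness. A masked covariance recursion also handles algorithms that make $q$ quantum queries, for which $n^{1-\Omega(1/q^3)}$ classical samples suffice.

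## 1 Introduction

A local algorithm makes a decision about a long string after reading a few symbols of its own choice. A *sample-based* algorithm has no such choice: each position is revealed independently with a fixed probability (Goldreich & Ron, 2016). Converting the first kind into the second allows one sample to serve many tasks. This conversion is also the main route to lower bounds for relaxed locally decodable codes, or RLDCs (Ben-Sasson et al., 2006; Gur & Lachish, 2021).

Dall'Agnol et al. (2023) converted every *robust* $q$-query algorithm, a class containing testers and relaxed decoders, at a cost of $n^{1-1/O(q^2\log^2q)}$ samples. The known lower bound is $n^{1-O(1/q)}$, and they left open the gap between the two, together with the corresponding gap for RLDCs. Goldberg et al. (2025) closed the coding gap for linear codes.

We close both gaps in general, starting from an observation about graph neural networks. Niu et al. (2025) showed that layer-wise sampling, although unbiased in each aggregation, multiplies the covariance entrywise by a *masking matrix*. Under independent sampling, the mask differs from the all-ones matrix only on its diagonal. In our setting, this says that sampling distorts a product of executions only where they read a common position. We therefore base our tests on executions that rarely collide.

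The paper has three main results.

1. (Section 3) Every robust $q$-query algorithm with error $1/3$ has a sample-based counterpart using $\widetilde O(n^{1-1/(2q)})$ samples. When the error is small, the exponent improves to $1-1/q$, which is exactly optimal.

2. (Section 4) For fixed $q$, decoding radius, and alphabet, every RLDC satisfies $n=\Omega\big((k/\log k)^{1+1/(2q-1)}\big)$.

3. (Section 5) Every robust algorithm making $q$ quantum queries to a binary string has a classical sample-based counterpart using $\widetilde O(n^{1-\Omega(1/q^3)})$ samples. To our knowledge, no sublinear bound was previously available.

## 2 Background: Robust Algorithms and Sampling Masks

### 2.1 Robust Local Algorithms

Let $n\ge2$ and let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$. A decision problem is a pair of disjoint sets $\mathcal Y,\mathcal N\subseteq\Sigma^n$. Distances are Hamming distances. We use the one-sided form of the robustness notion of Dall'Agnol et al. (2023).

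**Definition 1 (Robust algorithm).** Let $q\ge1$, $0<\delta\le1$, and $0\le s<c\le1$. A randomized, possibly adaptive algorithm is *$(q,\delta,c,s)$-robust* for $(\mathcal Y,\mathcal N)$ if:

- it makes at most $q$ queries;
- it accepts every string in $\mathcal Y$ with probability at least $c$;
- it accepts every string within distance $\delta n$ of $\mathcal N$ with probability at most $s$.

**Definition 2 (Sample-based algorithm).** A sample-based algorithm of *rate* $p$ receives $(R,x_R)$, where $R$ contains each position of the input $x$ independently with probability $p$. It must accept each $x\in\mathcal Y$ and reject each $x\in\mathcal N$ with probability at least $2/3$. Its sample complexity is $pn$.

Some robustness is necessary for a conversion. Deciding the value of $x_1$ takes one query but $\Omega(n)$ samples.

### 2.2 Sampling Masks

Attach to the sample the inverse-probability weights $w_i=\mathbf 1\{i\in R\}/p$ (Horvitz & Thompson, 1952). They have mean one, and

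$$
M:=\mathrm E[ww^T]=\mathbf 1_{n\times n}+(1/p-1)I. \tag{1}
$$

This is the masking matrix of Niu et al. (2025, Theorem 5) with uniform probabilities. Write $w^P=\prod_{i\in P}w_i$. By independence, (1) extends from positions to sets:

$$
\mathrm E[w^Pw^{P'}]=p^{-|P\cap P'|}. \tag{2}
$$

Likewise, a product of any number of weights $w^P$ over pairwise disjoint sets has mean one. The proofs of the results below are collected in Appendix A.

## 3 Classical Algorithms Under Uniform Sampling

### 3.1 Cores and Petals

For $|S|\le q$, let $a(S,x)$ be the probability that the algorithm, on input $x$, queries exactly the set $S$ and accepts. This number depends only on $x_S$, even for an adaptive algorithm. Indeed, for fixed coins, an execution that reads exactly $S$ is the same on every input that agrees with $x$ on $S$. The acceptance probability is $\sum_Sa(S,x)$.

The estimator $\sum_Sa(S,x)w^S$ is unbiased, but (2) shows that frequently queried positions can make its variance large. We place such positions in a *core* $H$ and guess their values. The *petal* of $S$ is $S\setminus H$. We write $S\sim S'$ if the petals of $S$ and $S'$ intersect.

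**Lemma 1.** *Let $\mu$ be a nonnegative measure of total mass $|\mu|\le1$ on subsets of $[n]$ of size at most $q$. Let $B>1$ and let $m\ge1$ be an integer. There exist $j\in\{0,\dots,m\}$, a core $H$ with $|H|\le qB^j$, and a family $\mathcal G$ with $\mu(\mathcal G)\ge|\mu|\big(1-\frac q{m+1}\big)$, such that for all $q/B\le p\le 1$,*

$$
\sum_{\substack{S,S'\in\mathcal G\\ S\sim S'}}\mu(S)\mu(S')\,p^{-|(S\cap S')\setminus H|}\le\frac{2q}{pB^{j+1}}. \tag{3}
$$

This is a version of the robust-daisy extraction step of Goldberg et al. (2025), and we claim no novelty for it. The difficulty lies in applying it to an adaptive algorithm. There $\mu$, $H$, and $\mathcal G$ all depend on the unknown input, and $\mathcal G$ is too large to guess.

### 3.2 The Disjoint-Product Test

The following test never identifies $\mathcal G$. Let $L=\ln(2n|\Sigma|)$, and let $\eta>0$ be a margin specified in Theorem 2.

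**Definition 3 (Disjoint-product test).** A *guess* is a pair $(H,\sigma)$ with $h=|H|\le\delta n$ and $\sigma\in\Sigma^H$. For each guess, let $z$ be the input with the positions in $H$ overwritten by $\sigma$. Set $T=\lceil4(h+1)L/\eta\rceil$ and

$$
X_S=a(S,z)\,w^{S\setminus H},\qquad
D(H,\sigma)=\sum_{\substack{(S_1,\dots,S_T)\\ S_t\not\sim S_{t'}\text{ for }t\ne t'}}\ \prod_{t=1}^TX_{S_t}.
$$

Accept if and only if $D(H,\sigma)\ge(s+\eta/4)^T$ for some guess.

The sample determines every $X_S$, because either $w^{S\setminus H}=0$ or $z_S$ is known. A set with an empty petal may occur repeatedly in a tuple.

**Theorem 2.** *Suppose that $(\mathcal Y,\mathcal N)$ has a $(q,\delta,c,s)$-robust algorithm. Let $m\ge\lfloor cq/(c-s)\rfloor$ be an integer, so that*

$$
\eta:=c\Big(1-\frac q{m+1}\Big)-s>0.
$$

*Then $(\mathcal Y,\mathcal N)$ has a sample-based algorithm of rate*

$$
p=\min\Big\{1,\ \frac{1000\,q^2L}{\eta^3}\Big(\frac q{\delta n}\Big)^{1/m}\Big\}.
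$$

*In particular, for $(c,s)=(2/3,1/3)$ one may take $m=2q$ and $\eta=1/(6q+3)$. The sample complexity is then*

$$
O\big(q^5\,\delta^{-1/(2q)}\,n^{1-1/(2q)}\log(n|\Sigma|)\big). \tag{4}
$$

Only completeness uses Lemma 1. Soundness needs no information about the query distribution on a wrong guess. Disjointness removes the mask factors in (2), so $\mathrm E D\le s^T$ however the algorithm adapts. Bounding an upper tail by counting disjoint tuples is the idea behind the deletion method of Janson & Ruciński (2004). Here the count itself is the test statistic.

### 3.3 Discussions

The standard parity example shows how much room remains.

**Proposition 3.** *Let $q$ divide $n$, and split a binary string into blocks of length $q$. Let $\mathcal Y$ consist of the strings whose blocks all have even parity, and $\mathcal N$ of those whose blocks all have odd parity. For $\delta<1/q$, this problem has a $(q,\delta,1,q\delta)$-robust algorithm. Every sample-based algorithm for it has rate at least $(q/(3n))^{1/q}$.*

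For $\delta=1/(3q)$, the algorithm has error at most $1/3$. The worst-case sample complexity at this error therefore lies between $n^{1-1/q}$ and $n^{1-1/(2q)}\log n$, up to factors independent of $n$.

For $\delta<1/(q(q+1))$, Theorem 2 permits $m=q$, and the bounds agree up to the logarithm. Goldreich & Ron (2016) obtained this exponent for proximity-oblivious testers whose individual queries are nearly uniform. Theorem 2 reaches it with no assumption on the queries whenever $s<c/(q+1)$.

## 4 Consequences for Testers and Relaxed Codes

An $\varepsilon$-tester for $\mathcal P\subseteq\Sigma^n$ accepts members of $\mathcal P$ and rejects strings at distance at least $\varepsilon n$ from $\mathcal P$, each with probability at least $2/3$. Let $\mathcal N$ be the set of strings at distance at least $2\varepsilon n$. By the triangle inequality, a $q$-query $\varepsilon$-tester is $(q,\varepsilon,2/3,1/3)$-robust for $(\mathcal P,\mathcal N)$.

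**Corollary 4.** *Every property with an adaptive $q$-query $\varepsilon$-tester has a sample-based $2\varepsilon$-tester whose sample complexity is given by (4) with $\delta=\varepsilon$.*

Fischer et al. (2015) saved $1/\mathrm{poly}(q)$ in the exponent for nonadaptive testers, and Dall'Agnol et al. (2023) saved $1/O(q^2\log^2q)$ for adaptive ones. The order $1/q$ is optimal. To see this, take $\mathcal P=\mathcal Y$ in Proposition 3 and $\varepsilon=1/(2q)$. Checking two random blocks is an $\varepsilon$-tester with $2q$ queries, whereas sample-based $2\varepsilon$-testing needs $\Omega(n^{1-1/q})$ samples.

**Definition 4 (RLDC).** A map $C:\{0,1\}^k\to\Sigma^n$ is a *$(q,\delta)$-RLDC* if a $q$-query decoder has the following properties for every message $u$ and every given index $t\in[k]$.

- On $C(u)$, it outputs $u_t$ with probability at least $2/3$.
- On any string within distance $\delta n$ of $C(u)$, it outputs an element of $\{u_t,\bot\}$ with probability at least $2/3$.

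**Theorem 5.** *Every $(q,\delta)$-RLDC satisfies*

$$
k=O\big(q^5\,\delta^{-1/(2q)}\,n^{1-1/(2q)}\log(n|\Sigma|)\log|\Sigma|\big).
$$

*For fixed $q$, $\delta$, and $\Sigma$, it follows that $n=\Omega\big((k/\log k)^{1+1/(2q-1)}\big)$. For fixed $\delta$ and $\Sigma$, a family with $k=\Omega(n)$ needs $q=\Omega(\log n/\log\log n)$.*

RLDCs of length $k^{1+O(1/q)}$ exist (Ben-Sasson et al., 2006; Asadi & Shinkar, 2021). Hence, for large constant $q$, the optimal length is $k^{1+\Theta(1/q)}$.

For unrestricted codes and decoders, the best earlier bound that we know is $k^{1+\Omega(1/q^2)}$ (Goldreich, 2023, refining Dall'Agnol et al., 2023). Goldberg et al. (2025) proved $k^{1+\Omega(1/q)}$ for linear codes, whose decoders can be made nonadaptive and perfectly complete (Goldberg, 2024). Theorem 5 needs none of these properties.

## 5 From Classical to Quantum Algorithms

Section 3 writes the acceptance probability as a sum of nonnegative local terms. Interference rules out this approach for quantum algorithms. We instead view the algorithm as a linear network with one layer per query, and sample each layer.

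Let $x\in\{\pm1\}^n$. Let $\Pi_0,\dots,\Pi_n$ be orthogonal projections that sum to the identity on a finite-dimensional Hilbert space. For $d\in\mathbb R^n$, put $O_d=\Pi_0+\sum_{i=1}^nd_i\Pi_i$. A quantum algorithm starts from a unit vector $\psi_0$ and computes

$$
\psi_t=U_tO_x\psi_{t-1},\qquad t=1,\dots,q,
$$

where each $U_t$ is unitary. It accepts with probability $\|P\psi_q\|^2$ for an orthogonal projection $P$. Definition 1 applies without change.

Fix a guess $(H,\sigma)$ with overwritten input $z$, and fix sets $W_1,\dots,W_q\subseteq[n]\setminus H$ of positions to discard. Put $F_t=[n]\setminus(H\cup W_t)$. We use two modified runs, both starting from $\psi_0$.

- The *pruned run* is $\chi_t=U_tO_{d^t}\chi_{t-1}$, where $d^t$ equals $z$ outside $W_t$ and vanishes on $W_t$.
- The *masked run* is $\varphi_t=U_tO_{\hat d^t}\varphi_{t-1}$, where $\hat d^t_i=w^t_iz_i$ on $F_t$ and $\hat d^t=d^t$ elsewhere. The vectors $w^t$ are independent sampling weights of rate $1/r$, with $r\ge2$.

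The masked run can be computed from the samples and the guess. By (1), its second moment $K_t=\mathrm E[\varphi_t\varphi_t^*]$ satisfies

$$
K_t=U_t\Big(O_{d^t}K_{t-1}O_{d^t}+(r-1)\sum_{i\in F_t}\Pi_iK_{t-1}\Pi_i\Big)U_t^*. \tag{5}
$$

This is a block form of the update $K\leftarrow A(M\odot K)A^T$ of Niu et al. (2025).

We would like to discard the positions where $K_t$ is large, but (5) involves unseen bits. We therefore define a *pilot*, which uses the observed values and enlarges the diagonal term:

$$
\widehat K_0=\psi_0\psi_0^*,\qquad
\widehat K_t=U_t\Big(O_{\hat d^t}\widehat K_{t-1}O_{\hat d^t}+4r^2\sum_{i\in F_t}\Pi_i\widehat K_{t-1}\Pi_i\Big)U_t^*. \tag{6}
$$

A single pilot is unlikely to underestimate a given position by much.

**Lemma 6.** *For all $i$, $t$, and $\tau>0$,*

$$
\operatorname{tr}(\Pi_iK_t)\cdot\Pr\big[\operatorname{tr}(\Pi_i\widehat K_t)\le\tau\big]\le\tau.
$$

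The quantum test uses pilots to choose the sets $W_t$. It then uses two masked runs to check that the pruned algorithm accepts and loses little norm. Appendix A.6 specifies the test in full.

**Theorem 7.** *If $\mathcal Y,\mathcal N\subseteq\{\pm1\}^n$ have a $(q,\delta,2/3,1/3)$-robust quantum algorithm, then they have a classical sample-based algorithm of rate*

$$
O\big(q^2\log n\cdot(\delta n)^{-1/(22800\,q^3)}\big).
$$

*Consequently, for fixed $q$, $\varepsilon$, and $\delta$:*

1. *Every property of binary strings with a $q$-query quantum $\varepsilon$-tester has a classical sample-based $2\varepsilon$-tester using $n^{1-\Omega(1/q^3)}$ samples.*
2. *Every binary $(q,\delta)$-RLDC with a quantum decoder has length $k^{1+\Omega(1/q^3)}$.*

## 6 Additional Related Work and Concluding Remarks

Aaronson & Ambainis (2018) stated a nonadaptive classical simulation of quantum query algorithms, but their proof contained a flaw (Aaronson et al., 2021). Bravyi et al. (2021) obtained an adaptive simulation with $O(qn^{1-1/(2q)})$ queries by sparsifying the state after each layer. Our masked run is related to theirs. Their algorithm chooses queries from the current state, which a sample-based algorithm cannot do. The comparison of pruned and exact runs is a variant of the hybrid argument of Bennett et al. (1997). The use of an observed variance proxy is in the spirit of self-normalized inequalities (Bercu & Touati, 2008).

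Our tests enumerate exponentially many guesses, so the results concern sample complexity only. Two quantitative questions remain. At error $1/3$, the best classical saving in the exponent is determined only up to a factor of two. For quantum algorithms, it lies between $\Omega(1/q^3)$ and $O(1/q)$.

## A Proofs

### A.1 Proof of Lemma 1 (Choice of the core)

Let $\mu_i=\sum_{S\ni i}\mu(S)$. Then $\mu_i\le1$ and $\sum_i\mu_i\le q$. Define the *level* $\lambda(i)\in\{1,2,\dots\}$ by

$$
B^{-\lambda(i)}<\mu_i\le B^{-\lambda(i)+1},
$$

with $\lambda(i)=\infty$ if $\mu_i=0$. The set $H_j=\{i:\lambda(i)\le j\}$ has at most $qB^j$ elements.

Call an integer $j\ge0$ *bad* for $S$ if, for some $t\ge1$, at least $t$ elements of $S$ have levels in $(j,j+t]$. We claim that at most $|S|$ integers are bad for $S$.

Take the smallest bad $j$, with a witness $t$. Charge the $t$ integers $j,\dots,j+t-1$ to $t$ elements of $S$ with levels in $(j,j+t]$. Repeat with the smallest bad integer that is at least $j+t$. The level intervals used are disjoint, so no element is charged twice. Every bad integer is covered, which proves the claim.

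By averaging, there is $j\in\{0,\dots,m\}$ such that the sets for which $j$ is bad have mass at most $|\mu|q/(m+1)$. Let $\mathcal G$ consist of the remaining sets, and let $H=H_j$.

Let $S\in\mathcal G$ and $\emptyset\ne I\subseteq S\setminus H$. Since $j$ is not bad for $S$, some $i\in I$ has level at least $j+|I|+1$. Hence

$$
\sum_{S'\supseteq I}\mu(S')\le\mu_i\le B^{-j-|I|}.
$$

Grouping the terms of (3) by $I=(S\cap S')\setminus H$ bounds their sum by

$$
\sum_{S\in\mathcal G}\mu(S)\sum_{\emptyset\ne I\subseteq S\setminus H}B^{-j}(pB)^{-|I|}
\le B^{-j}\Big[\Big(1+\frac1{pB}\Big)^q-1\Big]\le\frac{2q}{pB^{j+1}}.
$$

The last step uses $e^y-1\le2y$ for $y=q/(pB)\le1$. ∎

### A.2 Proof of Theorem 2 (Disjoint-product test)

If $p=1$, the whole input is visible and there is nothing to prove. Otherwise, set $B=(\delta n/q)^{1/m}$. Then $pB=1000q^2L/\eta^3\ge q$, and in particular $B>1$.

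**Soundness.** Let the input be in $\mathcal N$ and fix a guess. The string $z$ is within distance $\delta n$ of the input, so $\sum_Sa(S,z)\le s$. In every tuple counted by $D$, the petals are pairwise disjoint and their weights are independent. Thus

$$
\mathrm E\,D(H,\sigma)\le\Big(\sum_Sa(S,z)\Big)^T\le s^T.
$$

Since $s+\eta/4\le1$, Markov's inequality gives

$$
\Pr\big[D\ge(s+\eta/4)^T\big]\le\Big(\frac s{s+\eta/4}\Big)^T\le e^{-\eta T/4}\le(2n|\Sigma|)^{-(h+1)}.
$$

There are at most $(n|\Sigma|)^h$ guesses of size $h$. Summing over $h\ge0$ bounds the acceptance probability by $1/(n|\Sigma|)\le1/4$.

**Completeness.** Let $x\in\mathcal Y$. Apply Lemma 1 to $\mu(S)=a(S,x)$, obtaining $j$, $H$, and $\mathcal G$. These objects do not depend on the sample. We have $|H|\le qB^m=\delta n$ and $\mu(\mathcal G)\ge s+\eta$.

Consider the guess $(H,x_H)$, for which $z=x$. Define

$$
X=\sum_{S\in\mathcal G}X_S,\qquad
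\Delta=\sum_{\substack{S,S'\in\mathcal G\\S\sim S'}}X_SX_{S'},\qquad
\beta=\frac{2q}{pB^{j+1}}.
$$

Equations (2) and (3) give $\mathrm E\Delta\le\beta$. Terms with disjoint petals are independent, so $\operatorname{Var}X\le\mathrm E\Delta\le\beta$. Also $\mathrm EX=\mu(\mathcal G)$. By the inequalities of Chebyshev and Markov,

$$
X\ge s+\frac{3\eta}4\qquad\text{and}\qquad\Delta\le\frac{\eta^2}{16T} \tag{7}
$$

both hold except with probability $16(1+T)\beta/\eta^2$.

Since $h+1\le2qB^j$, we have $1+T\le10qB^jL/\eta$. The exceptional probability is therefore at most

$$
\frac{320\,q^2L}{\eta^3pB}=0.32.
$$

Assume (7). Remove from $\mathcal G$ every $S$ for which

$$
\sum_{S'\in\mathcal G:\,S'\sim S}X_{S'}>\frac\eta{4T}.
$$

The removed sets have total $X$-weight at most $4T\Delta/\eta\le\eta/4$. The retained sets thus have weight at least $s+\eta/2$.

Given any fewer than $T$ retained sets, the retained sets whose petals meet one of theirs have weight at most $\eta/4$. Hence every admissible partial tuple of retained sets can be extended by retained sets of total weight at least $s+\eta/4$. All terms of $D$ are nonnegative, so summing successively over $S_T,\dots,S_1$ gives $D(H,x_H)\ge(s+\eta/4)^T$. The test accepts. ∎

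### A.3 Proof of Proposition 3 (Parity blocks)

The algorithm reads a uniformly random block and accepts if its parity is even. Changing $\delta n$ positions affects at most a $q\delta$ fraction of the blocks, which proves robustness.

Now draw the input uniformly from $\mathcal Y$ or uniformly from $\mathcal N$. If $R$ contains no complete block, then $x_R$ is uniform in both cases. The two laws of $(R,x_R)$ therefore have total variation distance at most $(n/q)p^q$. A correct algorithm requires this distance to be at least $1/3$. ∎

### A.4 Proof of Theorem 5 (Length of relaxed codes)

For $t\in[k]$, let $\mathcal Y_t=\{C(u):u_t=1\}$ and $\mathcal N_t=\{C(u):u_t=0\}$. Running the decoder and accepting exactly when it outputs $1$ is a $(q,\delta,2/3,1/3)$-robust algorithm for this pair. Theorem 2 gives a rate $p$, the same for every $t$, at which $u_t$ can be recovered from $(R,C(u)_R)$ with error at most $1/3$.

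We finish with the information argument of Katz & Trevisan (2000). Let $u$ be uniform, and let $h_2$ denote binary entropy. The bits of $u$ are independent of one another and of $R$. Fano's inequality therefore gives

$$
k\big(1-h_2(1/3)\big)\le\sum_tI(u_t;C(u)_R\mid R)\le I(u;C(u)_R\mid R)\le pn\log_2|\Sigma|. \tag{8}
$$

Together with (4), this proves the first assertion.

The second assertion is immediate if $n\ge k^2$. Otherwise, substitute $\log n\le2\log k$ and rearrange. For the third, $k=\Omega(n)$ implies $n^{1/(2q)}=O(q^5\log n)$, and taking logarithms gives the claim. ∎

### A.5 Proof of Lemma 6 (Pilot covariance)

For a nonnegative random variable $Y$ on a finite probability space, let $\mathrm{Hm}(Y)=1/\mathrm E[1/Y]$ be its harmonic mean. We set it to zero if $Y$ vanishes with positive probability. By Cauchy–Schwarz,

$$
\mathrm{Hm}(Y)=\min\{\mathrm E[\theta^2Y]:\mathrm E\theta=1\},
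$$

where $\theta$ ranges over real random variables. Hence $\mathrm{Hm}$ is monotone and superadditive. Over independent variables, it can be evaluated one variable at a time.

**One variable.** Let $\zeta$ be centered with $|\zeta|\le r$, and let $a,b$ be vectors. We claim that

$$
\mathrm{Hm}\big(\|a+\zeta b\|^2+4r^2\|b\|^2\big)\ge\|a\|^2+r^2\|b\|^2. \tag{9}
$$

Put $\alpha=\|a\|^2$, $\beta=r^2\|b\|^2$, and $N=\alpha+3\beta$. We may assume $N>0$. Let $u=\zeta\operatorname{Re}\langle a,b\rangle/N$. Then

$$
\mathrm Eu=0,\qquad u^2\le\alpha\beta/N^2,\qquad Nu^2\le\zeta^2\|b\|^2.
$$

The variable $Y$ on the left of (9) satisfies

$$
Y\ge N+2Nu+2\zeta^2\|b\|^2\ge N(1+2u+2u^2).
$$

Both factors in $(1+2u+2u^2)(1-2u+2u^2)=1+4u^4$ are positive, and their product is at least one. Hence

$$
\mathrm E\frac1Y\le\frac{1+2\mathrm Eu^2}N\le\frac{N^2+2\alpha\beta}{N^3}\le\frac1{\alpha+\beta}.
$$

The last inequality is equivalent to $2\alpha\beta(\alpha+\beta)\le2\beta N^2$, which holds. This proves (9).

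**Many variables.** Let $g$ be a vector-valued multilinear polynomial in independent centered variables bounded in absolute value by $r$. Define

$$
Q_g=\sum_I(4r^2)^{|I|}\|\partial_Ig(\zeta)\|^2,
$$

where $I$ ranges over all sets of variables. We show by induction on the number of variables that

$$
\mathrm{Hm}(Q_g)\ge\mathrm E\|g\|^2. \tag{10}
$$

With no variables, the two sides are equal. Otherwise, write $g=g_0+\zeta_eg_1$ for one variable $\zeta_e$, and fix the others. Let $a$ and $b$ be the concatenations of the vectors $(2r)^{|I|}\partial_Ig_0$ and $(2r)^{|I|}\partial_Ig_1$, respectively, over $I\not\ni e$. Then

$$
Q_g=\|a+\zeta_eb\|^2+4r^2\|b\|^2.
$$

By (9), its harmonic mean over $\zeta_e$ is at least $Q_{g_0}+r^2Q_{g_1}$. Superadditivity and the induction hypothesis give

$$
\mathrm{Hm}(Q_g)\ge\mathrm E\|g_0\|^2+r^2\mathrm E\|g_1\|^2\ge\mathrm E\|g\|^2.
$$

**Application.** Take $g=\Pi_i\varphi_t$, with variables $\zeta^l_v=w^l_v-1$ for $l\le t$ and $v\in F_l$. Differentiation in $\zeta^l_v$ replaces the factor $O_{\hat d^l}$ by $z_v\Pi_v$. Two derivatives in the same layer give zero.

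Since $z_v^2=1$, expanding (6) shows that $Q_g=\operatorname{tr}(\Pi_i\widehat K_t)$. Also $\mathrm E\|g\|^2=\operatorname{tr}(\Pi_iK_t)$. If this last quantity is zero, the lemma is trivial. Otherwise, apply Markov's inequality to $1/Q_g$ and use (10). ∎

### A.6 Proof of Theorem 7 (Quantum algorithms)

In this proof, set

$$
r=\big\lfloor(\delta n)^{1/(22800q^3)}\big\rfloor,\qquad L=\ln(8qn),\qquad \epsilon=\frac1{300q}.
$$

If $r<\max\{1200q^2,4L\}$, the asserted rate permits reading the entire input. Assume otherwise. For a guess of size $h$, put

$$
\ell=(h+1)L,\qquad\kappa=r^{-4q-8}/\ell,\qquad\tau=\kappa r^{-3q}.
$$

We write $\Pi_W=\sum_{i\in W}\Pi_i$.

**The test.** For each guess, proceed as follows.

1. For $t=1,\dots,q$, run the pilot (6) for $t-1$ layers, using $W_1,\dots,W_{t-1}$ and fresh weights in every layer. Set
$$
W_t=\{i\in[n]\setminus H:\operatorname{tr}(\Pi_i\widehat K_{t-1})>\tau\}.
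$$
2. Compute two independent masked runs $\varphi,\varphi'$ with fresh weights. Call a run *diffuse* if
$$
\mathrm{Col}(\varphi):=\sum_{t=1}^q\sum_{i\in F_t}\|\Pi_i\varphi_{t-1}\|^4\le\kappa.
$$
3. Let $\hat\alpha=\operatorname{Re}\langle\varphi_q',P\varphi_q\rangle$ and $\hat\nu=\operatorname{Re}\langle\varphi'_q,\varphi_q\rangle$. The guess *passes* if both runs are diffuse, $\hat\alpha\ge0.6$, and $\hat\nu\ge1-2\epsilon$.

Accept if and only if some guess passes.

All guesses use the same $q(q-1)/2+2q\le2q^2$ weight vectors. The union of their supports is an independent sample of rate at most $2q^2/r$. Given such a sample, the algorithm can generate the weights from their conditional law. The test is therefore sample-based with the asserted rate.

**Step 1: Masked runs are usually diffuse.** We use the following hypercontractive inequality (O'Donnell, 2014, Theorem 10.21). If $f$ is a real polynomial of degree at most $q$ in independent Bernoulli variables of mean $1/r\le1/2$, then

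$$
\mathrm Ef^4\le(9r)^q(\mathrm Ef^2)^2.
$$

For a vector-valued polynomial $g$, apply this to its real coordinates and use the triangle inequality in $L^2$ on the sum of their squares. This gives $\mathrm E\|g\|^4\le(9r)^q(\mathrm E\|g\|^2)^2$.

Fix a guess and condition on $W_1,\dots,W_{t-1}$. The state $\varphi_{t-1}$ is then independent of the pilot that defines $W_t$. Let $k_i=\operatorname{tr}(\Pi_iK_{t-1})$. Lemma 6 gives

$$
\mathrm E\big[\mathbf 1\{i\in F_t\}\|\Pi_i\varphi_{t-1}\|^4\big]\le(9r)^qk_i^2\Pr[i\in F_t]\le(9r)^q\tau k_i.
$$

By (5), $\operatorname{tr}K_{t-1}\le r^q$. Summing over $i$ and $t$ yields

$$
\mathrm E\,\mathrm{Col}(\varphi)\le q(9r^2)^q\tau\le\kappa/20.
$$

Thus, for a fixed guess, both runs are diffuse with probability at least $9/10$.

**Step 2: Diffuse runs are accurate.** Fix a guess, all the sets $W_t$, and a vector $v$. We claim that

$$
\Pr\Big[\varphi\text{ is diffuse and }|\operatorname{Re}\langle v,\varphi_q-\chi_q\rangle|>2qr\|v\|(\kappa\ell)^{1/4}\Big]\le2qe^{-2\ell}. \tag{11}
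$$

Telescoping gives

$$
\varphi_q-\chi_q=\sum_{t=1}^qV_t(O_{\hat d^t}-O_{d^t})\varphi_{t-1},
$$

where $V_t=U_qO_{d^q}\cdots U_{t+1}O_{d^{t+1}}U_t$ is a deterministic contraction. The real part of the inner product of $v$ with the $t$-th term has the form

$$
\sum_{i\in F_t}(w^t_i-1)c_i,\qquad |c_i|\le\|\Pi_iV_t^*v\|\,\|\Pi_i\varphi_{t-1}\|,
$$

where the $c_i$ depend only on earlier layers. Condition on those layers. We may assume $\sum_{i\in F_t}\|\Pi_i\varphi_{t-1}\|^4\le\kappa$, since otherwise the run is not diffuse.

Let $\theta=\sqrt{\kappa/\ell}$. The positions in $F_t$ with $\|\Pi_i\varphi_{t-1}\|^2>\theta$ have total squared norm at most $\kappa/\theta=\sqrt{\kappa\ell}$. By Cauchy–Schwarz, they contribute at most $r\|v\|(\kappa\ell)^{1/4}$ in absolute value.

The other positions satisfy $\sum c_i^2\le\theta\|v\|^2$. Each $w^t_i-1$ is centered and lies in an interval of length $r$. By Hoeffding's inequality, their contribution exceeds $r\|v\|(\kappa\ell)^{1/4}$ in absolute value with probability at most $2e^{-2\ell}$. A union bound over $t$ proves (11).

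Let $\alpha=\|P\chi_q\|^2$ and $\nu=\|\chi_q\|^2$. For $A\in\{P,I\}$,

$$
\operatorname{Re}\langle\varphi'_q,A\varphi_q\rangle-\langle\chi_q,A\chi_q\rangle
=\operatorname{Re}\langle A\varphi'_q,\varphi_q-\chi_q\rangle+\operatorname{Re}\langle A\chi_q,\varphi'_q-\chi_q\rangle.
$$

Apply (11) to both terms, conditioning on $\varphi'$ for the first. Since $\|\varphi'_q\|\le r^q$ and $\|\chi_q\|\le1$, the resulting error bound is

$$
4qr^{q+1}(\kappa\ell)^{1/4}=4q/r\le\epsilon.
$$

The four applications fail with total probability at most $8qe^{-2\ell}$. Summed over all guesses, this is at most

$$
\sum_{h\ge0}(2n)^h\,8q\,(8qn)^{-2(h+1)}\le1/30.
$$

Consequently, on every input, the following holds with probability at least $29/30$:

$$
\text{every guess with two diffuse runs has }|\hat\alpha-\alpha|\le\epsilon\text{ and }|\hat\nu-\nu|\le\epsilon. \tag{12}
$$

**Step 3: The effect of pruning.** Let $\psi_t$ denote the exact run on $z$. Since $O_{d^t}=O_z(I-\Pi_{W_t})$,

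$$
1-\nu=\sum_t\|\Pi_{W_t}\chi_{t-1}\|^2.
$$

Telescoping with exact layers after time $t$ gives

$$
\|\psi_q-\chi_q\|\le\sum_t\|\Pi_{W_t}\chi_{t-1}\|\le\sqrt{q(1-\nu)}. \tag{13}
$$

We also need bounds in terms of the exact run. Put $e_t=\chi_t-\psi_t$ and $\omega=\sum_t\|\Pi_{W_t}\psi_{t-1}\|^2$. We have

$$
e_t=U_tO_z\big[(I-\Pi_{W_t})e_{t-1}-\Pi_{W_t}\psi_{t-1}\big].
$$

The two vectors in brackets are orthogonal. Taking squared norms and summing over $t$ gives

$$
\|e_q\|^2+\sum_t\|\Pi_{W_t}e_{t-1}\|^2=\omega.
$$

Since $\chi_{t-1}=\psi_{t-1}+e_{t-1}$, it follows that

$$
\|\psi_q-\chi_q\|^2\le\omega\qquad\text{and}\qquad1-\nu\le4\omega. \tag{14}
$$

**Step 4: Soundness.** Let the input be in $\mathcal N$ and assume (12). A passing guess would have $\alpha\ge0.6-\epsilon$ and $1-\nu\le3\epsilon$. By (13),

$$
\|P\psi_q\|\ge\sqrt{0.6-1/300}-0.1>\sqrt{1/3}.
$$

This contradicts robustness, because $z$ is within distance $\delta n$ of the input. The test therefore accepts with probability at most $1/30$.

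**Step 5: Completeness.** Let $x\in\mathcal Y$. For the exact run on $x$, put $\mu_i=\sum_t\|\Pi_i\psi_{t-1}\|^2$, so that $\sum_i\mu_i\le q$. Rank the positions in decreasing order of $\mu_i$.

Let $\Lambda=r^{19q}$ and $J=1200q^2$. Then $\Lambda^J\le\delta n$. For some $j\in\{0,\dots,J-1\}$, the positions with ranks in $(\Lambda^j,\Lambda^{j+1}]$ have total weight at most $q/J=\epsilon/4$. Let $H$ consist of the first $h=\Lambda^j$ positions, and consider the guess $(H,x_H)$. This guess does not depend on the samples, and it has $z=x$.

By (6), every pilot has trace at most $(5r^2)^q$. Hence $W=\bigcup_tW_t$ always satisfies

$$
|W|\le\frac{q(5r^2)^q}\tau\le r^{10q+8}\ell\le\frac{h\,r^{10q+9}}2\le\Lambda^{j+1}-\Lambda^j.
$$

Since $W$ avoids $H$, its $\mu$-weight is at most that of the next $\Lambda^{j+1}-\Lambda^j$ positions in the ranking. Thus $\omega\le\epsilon/4$. By (14),

$$
1-\nu\le\epsilon,\qquad\alpha\ge\big(\sqrt{2/3}-\sqrt{1/1200}\big)^2>0.61.
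$$

The guess passes whenever both of its runs are diffuse and (12) holds. By Steps 1 and 2, this happens with probability at least $1-1/10-1/30>2/3$.

This proves the bound on the rate. The assertion about testers follows from the reduction preceding Corollary 4, and the assertion about codes follows from (8). ∎
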